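# Dimension-Free Balance of Analytic Neural Networks in Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a randomized design can balance an unknown neural network of the covariates, when the covariates are arbitrary points of the unit ball in any dimension. The networks have fixed depth, bounded spectral norms, arbitrary widths, and an activation that is analytic with bounded derivative in a strip. The activation and the norm bounds determine an explicit radius $\rho$.

We give a polynomial-time design that chooses the Gram matrix of the Gram-Schmidt Walk (GSW) by a convex program. It keeps the robustness of GSW. On network outcomes its mean-squared error is $O(n^{-1-\beta})$ for every $\beta\in(0,1)$ with $\sup_{v>0}\sinh(\beta v)/\cosh v<\rho$.

For tanh, logistic, and softplus activations we prove converses. When the network multiplies a baseline that satisfies a kernel source condition, this formula is the exact threshold for preserving the baseline's exponent. Without a baseline, error $n^{-2+o(1)}$ is attainable exactly when $\rho\ge1$. When $\rho<1$, our worst-case exponent exceeds that of the nonlinear GSW of Chen and Zhang (2026) for every fixed choice of its parameters.

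## 1. Introduction

The precision of a randomized controlled trial depends on how similar its two arms are in whatever predicts the outcome. The experimenter sees the covariates before assigning treatment, but does not know which function of them matters. A design must therefore balance a whole class of functions, and stay random enough to be safe if the class is wrong.

The GSW design of Harshaw et al. (2024), built on an algorithm of Bansal et al. (2019), does this for linear functions. Harshaw (2021) observed that it can be kernelized. Chen and Zhang (2026) run it on a weighted sum of tensor powers of the covariates. They control a smooth function through its Taylor expansion at the origin, with a bound in which the dimension does not appear.

**Taylor expansions miss standard models.** Consider a logistic regression with covariates in the unit ball. Once the coefficient norm exceeds $\pi$, its Taylor series can diverge on part of the ball. The same problem affects networks built from tanh or softplus units. This leaves a basic question: *which nonlinear models can be balanced at a rate that is free of the dimension, and how fast?*

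Kallus (2018) formulated nonlinear balance as an optimization over kernel classes. Cytrynbaum (2026) showed that uniform efficiency over a full Sobolev class requires $d=o(\log n)$, and that additive models allow $d$ almost as large as $n$. In learning theory, Shalev-Shwartz et al. (2011), Goel et al. (2017), and Chandrasekaran et al. (2025) approximate sigmoid units and networks in the space of a fixed kernel. Combined with GSW, such approximations give a polynomial gain for one hidden layer, but their degrees multiply across layers. Zhang et al. (2016) treat deep networks with entire activations. Vardi et al. (2022) obtain width-free generalization from spectral norms, for one hidden layer with a convergent Taylor series and for deeper networks with power activations.

Our starting point is that a design need not fix its kernel in advance. We use the observed covariates to choose an inner product on $\mathbb R^n$ in which multiplication by each covariate is almost symmetric. An analytic function can then be applied to these multiplications far outside its disc of convergence, one layer at a time.

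The contributions are as follows. Throughout, covariates lie in the unit ball, and the depth and spectral norm bounds are fixed.

- **Method.** Adapted GSW computes its Gram matrices by convex programming. It runs in polynomial time and has the robustness guarantee of GSW.
- **Guarantees.** For strip-analytic activations, it gains a polynomial factor over the $1/n$ rate of independent assignment. The exponent is explicit, and the bound does not depend on the dimension or the widths.
- **Limits of all designs.** For tanh, logistic, and softplus, the exponent is the exact threshold in the model with a baseline. For Lipschitz activations and one hidden layer, a polynomial gain is possible only if the activation is strip-analytic.
- **Limits of fixed weights.** For the same three activations and $\rho<1$, no fixed choice of parameters lets the design of Chen and Zhang reach our exponent.

As an example, take one layer of logistic units with spectral norm at most $2\pi$, and write the worst-case error as $n^{-1-\beta}$. The design of Chen and Zhang has $\beta\le0.591$. Ours attains every $\beta<2/3$. No design exceeds a value of about $0.69$. We do not close this last gap.

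**Roadmap.** Section 2 describes the model and Section 3 the design. Section 4 passes through the layers of a network, and Section 5 derives the estimation guarantees. Section 6 gives the lower bounds. Proofs are in Appendix A.

## 2. Problem Setup

**Outcomes and estimation error.** Unit $i\in[n]$ has fixed potential outcomes $y_i(1),y_i(0)$ and a covariate vector $x_i\in\mathbb R^d$ with $\|x_i\|\le1$. A design is a distribution of $z\in\{\pm1\}^n$ with mean zero. Put $\mu_i=y_i(1)+y_i(0)$. The Horvitz-Thompson estimator $\hat\tau$ of the average treatment effect $\tau$ is unbiased, and $\hat\tau-\tau=\mu^\top z/n$.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_p$ for the Schatten norm. We use the following known guarantee.

**Lemma 2.1** (Harshaw et al., 2024; see Chen and Zhang, 2026, Lemma 4.2). *Let $\phi\in(0,1)$, and let $K\succeq0$ have diagonal entries at most one. Gram GSW$(\phi,K)$ is a design under which each $\mu^\top z$ is subgaussian with variance proxy $\mu^\top(\phi I+(1-\phi)K)^{-1}\mu$.*

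**Networks.** Fix a nonconstant activation $\sigma$ and numbers $R_1,\dots,R_L>0$. Let $\mathcal F$ consist of all functions
$$f(x)=c_0+c^\top\sigma\big(b_L+W_L\,\sigma(\cdots\sigma(b_1+W_1x))\big)$$
with $\|W_\ell\|\le R_\ell$, $\|c\|\le1$, and $|f(0)|\le1$. Widths and hidden biases are unrestricted.

Call $\sigma$ *strip-analytic* if, for some $w\in(0,\infty]$, it extends holomorphically to $\{|\mathrm{Im}\,\zeta|<w\}$ with $\sigma'$ bounded on every narrower strip. For $0<\eta<w$ put
$$\bar\sigma(\eta)=\eta\sup_{t\in\mathbb R,\ 0<v\le\eta}\frac{|\mathrm{Im}\,\sigma(t+iv)|}{v}.$$
This function is strictly increasing. The *radius* $\rho>0$ of $\mathcal F$ is the supremum of those $\eta$ for which the recursion
$$\eta_1=R_1\eta,\qquad \eta_{\ell+1}=R_{\ell+1}\,\bar\sigma(\eta_\ell)\tag{1}$$
keeps $\eta_1,\dots,\eta_L$ below $w$. We call the following three activations *standard*.

| $\sigma(t)$ | $w$ | $\bar\sigma(\eta)$ |
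|---|---|---|
| $\tanh t$ | $\pi/2$ | $\tan\eta$ |
| logistic, $1/(1+e^{-t})$ | $\pi$ | $\frac12\tan(\eta/2)$ |
| softplus, $\log(1+e^t)$ | $\pi$ | $\eta$ |

For softplus, $\rho=\pi/\max_\ell R_1\cdots R_\ell$.

**Baselines.** We also let the network multiply another unknown signal, such as a spatial or seasonal level. Let $K_0\succeq0$ be a known matrix with diagonal entries at most one. A vector $h\in\mathbb R^n$ is a *baseline of order* $\gamma\in(0,1]$ if
$$hh^\top\preceq n^{1-\gamma}K_0^{\gamma}.\tag{2}$$
This is the usual source condition of kernel regression. Since $K_0\preceq nI$, a baseline of order $\gamma$ also has every smaller order. Taking $K_0=\mathbf 1\mathbf 1^\top$ and $h=\mathbf 1$ recovers the model without a baseline, for every $\gamma$.

**Minimax imbalance.** Define
$$V_n(\gamma)=\sup_{d,\ x_1,\dots,x_n,\ K_0}\ \inf_{\text{design}}\ \sup_{f\in\mathcal F,\ h\text{ of order }\gamma}\mathbb E\Big(\sum_iz_ih_if(x_i)\Big)^2 .$$
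Let $V_n$ be the same quantity with $h=\mathbf 1$. Independent assignment gives imbalance of order $n$. Taking $K_0=I$ and $f\equiv1$ shows that $V_n(\gamma)\ge n^{1-\gamma}$.

The rates below are governed by
$$\kappa(\gamma)=\sup_{v>0}\frac{\sinh\gamma v}{\cosh v},\qquad \underline\beta(\rho)=\kappa^{-1}(\min\{\rho,1\}).$$
The function $\kappa$ is a convex increasing bijection of $[0,1]$. For instance, $\kappa(2/3)=1/2$.

## 3. Adapted GSW

Fix $\gamma\in(0,1)$ and $\eta>\kappa(\gamma)$. Put $p=1/\gamma$ and $\delta=\frac12(1-\kappa(\gamma)^2/\eta^2)$. For a set of $m$ units, let $X_l$ be the $m\times m$ diagonal matrix of their $l$th covariates, so that $\sum_lX_l^2\preceq I$.

Given $B\succeq0$, we seek symmetric matrices $Q\succ0$ and $S_1,\dots,S_d$ with $\|Q\|_p\le5/\delta$ and
$$Q\ \succeq\ B+\frac Im+\delta\sum_lX_lQX_l+\frac1{\eta^2}\sum_l(X_lQ-S_l)Q^{-1}(X_lQ-S_l)^\top.\tag{3}$$

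The term $B$ makes $Q$ cover the baseline. The first sum keeps the matrices $Q^{-1/2}X_lQ^{1/2}$ bounded. The second sum keeps them within $\eta$ of symmetric matrices. The Schatten bound limits the number of directions to be balanced.

**Lemma 3.1.** *If $\|B\|_p\le1$, this program is feasible. For fixed $\gamma$ and $\eta$, a solution can be found in time polynomial in $m$ and $d$.*

Constraint (3) is a Lyapunov inequality of the kind used in robust control. The proof pairs up eigenvalues of $Q$, much as bounds on entangling rates pair up Schmidt coefficients (Childs et al., 2003).

**Algorithm 1** Adapted GSW

**Require:** covariates, $K_0$ (by default $\mathbf 1\mathbf 1^\top$), $\phi,\gamma\in(0,1)$, and $\eta>\kappa(\gamma)$.

1. Set $U=[n]$. Repeat steps 2–4 until $U$ is empty, then return $z$.
2. Let $m=|U|$. Solve the program for the units in $U$, with $B=((K_0)_{UU}/m)^\gamma$.
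3. Set $K=mQ^p/(2\operatorname{tr}Q^p)$ and $A=\{i\in U:K_{ii}\le1\}$.
4. Draw $z_A$ from Gram GSW$(\phi,K_{AA})$ with fresh randomness, and remove $A$ from $U$.

Since $\operatorname{tr}K=m/2$, each round assigns at least half of the remaining units. The algorithm does not use the activation or the architecture.

## 4. Balancing Networks of Covariates

Fix a solution $Q$ of the program. For a tuple $u=(u_1,\dots,u_k)$ of functions on the units and $\theta\in[0,1]$, let $[u]_\theta$ be the spectral norm of the block row
$$\big(Q^{-\theta/2}\operatorname{diag}(u_1)Q^{\theta/2},\ \dots,\ Q^{-\theta/2}\operatorname{diag}(u_k)Q^{\theta/2}\big).$$
Call a real tuple $(\theta,\eta,M)$*-tame* if
$$[u]_\theta\le M\quad\text{and}\quad[e^{ic^\top u}]_\theta\le Me^{\eta\|c\|}\ \text{ for all }c\in\mathbb R^k.$$

Constraint (3) makes the covariates tame. A Fourier argument of Wiener–Lévy type then handles analytic functions of a bounded number of variables.

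**Lemma 4.1.** *Let $y$ be a $(\theta,\eta,M)$-tame $k$-tuple and let $\eta'>\eta$. Suppose $F$ is holomorphic near the tube $\{\zeta\in\mathbb C^k:\|\mathrm{Im}\,\zeta\|\le\eta'\}$ and $|F|\le1$ on it. Then $[F(y)]_\theta\le C(k,\eta,\eta',M)$.*

A layer may have any number of neurons, but a unit vector gives large weight to only a few of them. The others contribute a linear term and a small error. A slight decrease in $\theta$ absorbs that error.

**Lemma 4.2.** *Let $\sigma$ be strip-analytic, let $u$ be a $(\theta,\eta,M)$-tame tuple, and let $b$ be a real vector. If $0<\theta'<\theta$ and $\eta<\eta'<w$, then $\sigma(b+u)-\sigma(b)$ is $(\theta',\bar\sigma(\eta'),M')$-tame. The constant $M'$ depends only on $\sigma,\theta,\theta',\eta,\eta'$, and $M$.*

**Proposition 4.3.** *Suppose $\sigma$ is strip-analytic, the program is solved with $\eta<\rho$, and $0<\theta<1$. Then $[f]_\theta\le C$ for all $f\in\mathcal F$, where $C$ depends only on $\sigma,R_1,\dots,R_L,\gamma,\eta$, and $\theta$.*

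## 5. Finite-Sample Properties

**Theorem 5.1.** *Let $\sigma$ be strip-analytic, $0<\beta<\gamma<1$, and $\kappa(\gamma)<\eta<\rho$. For all covariates in the unit ball, Adapted GSW satisfies $\mathbb Ez=0$ and $\operatorname{Cov}(z)\preceq I/\phi$. Suppose*
$$\mu_i=h_if(x_i)+\epsilon_i,$$
*where $f\in\mathcal F$, $h$ is a baseline of order $\gamma$, and $\epsilon$ is arbitrary. Then*
$$n\operatorname{var}(\hat\tau)\le\mathcal L:=\Big(Cn^{-\beta/2}+\frac{\|\epsilon\|}{\sqrt{\phi n}}\Big)^2,$$
*and $\Pr(|\hat\tau-\tau|\ge t)\le2\exp(-nt^2/(2\mathcal L))$ for all $t\ge0$. The constant $C$ depends only on $\sigma,R_1,\dots,R_L,\beta,\gamma,\eta$, and $\phi$.*

One run of the design therefore serves every network class whose radius exceeds $\eta$. We have not optimized $C$, and the value from our proof grows very quickly with the depth.

Letting $\beta$ and the design's order parameter approach their limits gives the following.

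**Corollary 5.2.** *If $\sigma$ is strip-analytic, then $V_n(\gamma)\le n^{1-\min\{\gamma,\underline\beta(\rho)\}+o(1)}$ for all $\gamma\in(0,1]$. In particular, $V_n\le n^{1-\underline\beta(\rho)+o(1)}$.*

## 6. Lower Bounds

### 6.1. Limits of All Designs

With a baseline, the function $\kappa$ gives the exact threshold.

**Theorem 6.1.** *Let $\sigma$ be standard and $\gamma\in(0,1]$. If $\kappa(\gamma)\le\rho$, then $V_n(\gamma)=n^{1-\gamma+o(1)}$. If $\kappa(\gamma)>\rho$, there is $c>0$ with $V_n(\gamma)\ge n^{1-\gamma+c}$ for all large $n$.*

For the model without a baseline, let $\rho<1$ and $v(u)=\frac12\log(1+1/u)$. The achievable exponent is the smallest value of a ratio. Our converse uses an averaged form of the same ratio:
$$\underline\beta(\rho)=\inf_{v>0}\frac{\operatorname{arsinh}(\rho\cosh v)}{v},\qquad \overline\beta(\rho):=\inf_{u_1>0}\frac{\int_0^{u_1}\operatorname{arsinh}(\rho\cosh v(u))\,du}{\int_0^{u_1}v(u)\,du}.$$

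**Theorem 6.2.** *Let $\sigma$ be standard. If $\rho<1$, then $V_n\ge n^{1-\overline\beta(\rho)-o(1)}$ and $\overline\beta(\rho)<1$. Hence $V_n\le n^{o(1)}$ if and only if $\rho\ge1$. Moreover:*

1. *$\overline\beta(\rho)\le1.78\rho$, while $\underline\beta(\rho)/\rho\to1.508\ldots$ as $\rho\to0$.*
2. *As $\rho\uparrow1$, both $1-\underline\beta(\rho)$ and $1-\overline\beta(\rho)$ are asymptotic to $2(1-\rho)/\log\frac1{1-\rho}$.*

The exact exponent of $V_n$ for a fixed $\rho<1$ remains open.

The hard instances use spherical harmonics, as do the lower bounds for kernel methods of Daniely et al. (2014) and Ghorbani et al. (2021). As in Cytrynbaum (2026), we average over outcome functions to get a bound that holds for each assignment.

### 6.2. When Fixed Feature Weights Lose Precision

The nonlinear GSW of Chen and Zhang uses
$$K_{ij}=\sum_{k\ge0}\alpha_k\big(\langle x_i,x_j\rangle/\xi^2\big)^k,$$
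where $\xi=\max_i\|x_i\|$, $\alpha_k\ge0$, and $\sum_k\alpha_k\le1$. Its pivot is the active unit of largest index. The next result concerns the actual variance of this design.

**Theorem 6.3.** *Let $\sigma$ be standard and $\rho<1$. Fix any $\phi\in(0,1)$ and weights $\alpha$. Suppose nonlinear GSW satisfies $\mathbb E(\sum_iz_if(x_i))^2\le Cn^{1-\beta}$ for all $n$, all covariates in the unit ball, and all $f\in\mathcal F$. Then*
$$\beta\le\frac4\pi\arctan\rho<\underline\beta(\rho).$$

### 6.3. Analyticity Is Necessary

**Theorem 6.4.** *Let $\sigma$ be Lipschitz, $L=1$, and $R_1>0$. Then $V_n=O(n^{1-\beta})$ for some $\beta>0$ if and only if $\sigma$ is strip-analytic.*

In particular, no design has a dimension-free polynomial gain for ReLU units. The proofs of the last two theorems adapt Bernstein's converse theorem from approximation theory.

## A. Missing Proofs

Constants $C$ may change from line to line. They never depend on the number of units, the dimension, the widths, or the biases.

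### A.1. Missing Proofs in Section 3

*Proof of Lemma 3.1.* For $Q\succ0$, let $S_l$ be the unique solution of
$$Q^pS_l+S_lQ^p=Q^pX_lQ+QX_lQ^p .$$
It is symmetric and continuous in $Q$. Put $Y_l=X_lQ-S_l$, and let $\Phi(Q)$ be the right side of (3).

*A trace inequality.* Work in an eigenbasis of $Q$, with eigenvalues $q_i$, and drop the index $l$. Then
$$Y_{ij}=X_{ij}\frac{q_j^p(q_j-q_i)}{q_i^p+q_j^p}.$$
Writing $(q_i/q_j)^p=e^{2v}$, we obtain
$$\frac{q_i^pY_{ij}^2+q_j^pY_{ji}^2}{q_iq_j}=X_{ij}^2\,\frac{(q_i-q_j)^2}{q_iq_j}\,\frac{q_i^pq_j^p}{q_i^p+q_j^p}=X_{ij}^2\,\frac{\sinh^2\gamma v}{\cosh^2v}\,(q_i^p+q_j^p).$$
Summing over $i,j$ gives
$$\operatorname{tr}(Q^{p-1}YQ^{-1}Y^\top)\le\kappa(\gamma)^2\operatorname{tr}(Q^pX^2).$$
Young's inequality and the symmetry of $X$ give
$$\operatorname{tr}(Q^{p-1}XQX)=\sum_{i,j}X_{ij}^2q_i^{p-1}q_j\le\operatorname{tr}(Q^pX^2).$$
Now sum over $l$. We have $\sum_lX_l^2\preceq I$, $\delta+\kappa(\gamma)^2/\eta^2=1-\delta$, and $\|B+I/m\|_p\le2$. Hölder's inequality therefore yields
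$$\operatorname{tr}(Q^{p-1}\Phi(Q))\le2\|Q\|_p^{p-1}+(1-\delta)\|Q\|_p^p.\tag{4}$$

*Feasibility.* On the compact convex set $\{Q\succeq I/m:\|Q-I/m\|_p\le3/\delta\}$, consider the continuous self-map
$$Q\mapsto\frac Im+t\Big(\Phi(Q)-\frac Im\Big),\qquad t=\frac{3/\delta}{\max\{3/\delta,\ \|\Phi(Q)-I/m\|_p\}}.$$
By Brouwer's theorem it has a fixed point $Q$. There $Q\preceq\Phi(Q)$, so (4) gives $\|Q\|_p\le2/\delta$. If $t<1$, then $\|Q-I/m\|_p=3/\delta$, a contradiction. Thus $Q=\Phi(Q)$.

*Running time.* By Schur complements, (3) is a linear matrix inequality in $(Q,S_1,\dots,S_d)$, so the feasible set is convex. On this set $\|Q\|$ and each $\|S_l\|$ are bounded by a constant. Doubling the fixed point and its matrices $S_l$ leaves slack $I/m$ in (3) and slack $1/\delta$ in the norm bound. Since $Q\succeq I/m$, the feasible set contains a ball of inverse-polynomial radius. The ellipsoid method finds a feasible point in polynomial time. $\square$

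### A.2. Missing Proofs in Section 4

We use three properties of $[\cdot]_\theta$.

**(a)** We have $[Wu]_\theta\le\|W\|[u]_\theta$ and $[(u_jg_j)_j]_\theta\le[u]_\theta\max_j[g_j]_\theta$. To see this, multiply the block row on the right by $W^\top\otimes I$ or by a block-diagonal matrix. In particular, $[\cdot]_\theta$ is submultiplicative on single functions.

**(b)** We have $[u]_0=\max_i\|u(i)\|\le[u]_\theta$. Indeed, $c^\top u(i)$ is an eigenvalue of a matrix of norm $[c^\top u]_\theta\le\|c\|[u]_\theta$.

**(c)** For $\theta'<\theta$, we have $[u]_{\theta'}\le[u]_0^{1-\theta'/\theta}[u]_\theta^{\theta'/\theta}\le[u]_\theta$. This is the three-lines theorem: the block row is holomorphic in $\theta$, and its norm depends only on $\mathrm{Re}\,\theta$.

*Proof of Lemma 4.1.* Let
$$H(c)=\int_{\mathbb R^k}F(t)e^{-t^\top t}e^{-ic^\top t}dt.$$
Shifting the contour by $-i\eta'c/\|c\|$ gives $|H(c)|\le\pi^{k/2}e^{\eta'^2}e^{-\eta'\|c\|}$. By Fourier inversion,
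$$F(y)=e^{y^\top y}(2\pi)^{-k}\int H(c)e^{ic^\top y}dc .$$
The first factor has $[e^{y^\top y}]_\theta\le e^{kM^2}$. The norm of the integral is at most $M\int|H(c)|e^{\eta\|c\|}dc$, which is bounded because $\eta'>\eta$. $\square$

*Proof of Lemma 4.2.* Put $v=\sigma(b+u)-\sigma(b)$ and fix $\eta''\in(\eta,\eta')$.

*The row norm.* The functions $g_j(\zeta)=(\sigma(b_j+\zeta)-\sigma(b_j))/\zeta$ are uniformly bounded on $|\mathrm{Im}\,\zeta|\le\eta''$. Lemma 4.1 with $k=1$ gives $[g_j(u_j)]_\theta\le C$. Since $v_j=u_jg_j(u_j)$, properties (a) and (c) give $[v]_{\theta'}\le[v]_\theta\le C$.

Likewise, $r_j=v_j-\sigma'(b_j)u_j$ satisfies $[r]_\theta\le C$. Also $|r_j|\le Cu_j^2$ pointwise, because $\sigma''$ is bounded on $\mathbb R$ by Cauchy's estimate.

*Splitting a linear combination.* Let $c$ be a unit vector and let $J=\{j:|c_j|>\varepsilon\}$, so that $|J|\le\varepsilon^{-2}$. Write
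$$c^\top v=\sum_{j\in J}c_jv_j+a^\top u_{J^c}+E,\qquad a=(c_j\sigma'(b_j))_{j\notin J},\qquad E=\sum_{j\notin J}c_jr_j .$$
By (b), $[E]_0\le C\varepsilon$. By (a), $[E]_\theta\le C$. By (c), we can therefore fix $\varepsilon$, depending only on the listed parameters, so that
$$[E]_{\theta'}\le\bar\sigma(\eta')-\bar\sigma(\eta'').$$

*The main part.* Let $y=(u_J,\ a^\top u_{J^c}/\|a\|)$, omitting the last entry if $a=0$. This is the image of $u$ under a matrix with orthonormal rows, so it is $(\theta,\eta,M)$-tame. We have $c^\top v-E=G(y)$, where
$$G(\zeta)=\sum_{j\in J}c_j\big(\sigma(b_j+\zeta_j)-\sigma(b_j)\big)+\|a\|\zeta_0 .$$
Let $\Lambda=\bar\sigma(\eta'')/\eta''$. Then $|\sigma'|\le\Lambda$ on $\mathbb R$. On the tube $\|\mathrm{Im}\,\zeta\|\le\eta''$, Cauchy–Schwarz gives
$$|\mathrm{Im}\,G(\zeta)|\le\Lambda\Big(\sum_{j\in J}|c_j||\mathrm{Im}\,\zeta_j|+\|c_{J^c}\||\mathrm{Im}\,\zeta_0|\Big)\le\bar\sigma(\eta'').$$
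For $\lambda\ge0$, Lemma 4.1 in at most $\varepsilon^{-2}+1$ variables gives $[e^{i\lambda G(y)}]_\theta\le Ce^{\lambda\bar\sigma(\eta'')}$. Hence
$$[e^{i\lambda c^\top v}]_{\theta'}\le[e^{i\lambda G(y)}]_\theta\ e^{\lambda[E]_{\theta'}}\le Ce^{\lambda\bar\sigma(\eta')}.\qquad\square$$

*Proof of Proposition 4.3.* Put $F_l=Q^{-1/2}X_lQ^{1/2}$ and $E_l=Q^{-1/2}(X_lQ-S_l)Q^{-1/2}$. By (3),
$$\sum_lF_lF_l^\top\preceq I/\delta,\qquad\sum_lE_lE_l^\top\preceq\eta^2I.$$
Each $F_l-E_l$ is symmetric. The Lie product formula thus gives $\|\exp(i\sum_lc_lF_l)\|\le e^{\eta\|c\|}$ for real $c$. So the covariates are $(1,\eta,\delta^{-1/2})$-tame.

Run (1) from a starting value in $(\eta,\rho)$ to get $\eta_1,\dots,\eta_L<w$. Choose $1=\theta_1>\dots>\theta_{L+1}=\theta$. Let $u^\ell$ be the input to the $\ell$th activation minus its value at $x=0$. We claim that $u^\ell$ is $(\theta_\ell,s_\ell,C)$-tame for some $s_\ell<\eta_\ell$.

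For $\ell=1$, take $s_1=R_1\eta$. Given the claim for $\ell$, apply Lemma 4.2 with $\eta'=(s_\ell+\eta_\ell)/2$ and multiply by $W_{\ell+1}$. This proves the claim with $s_{\ell+1}=R_{\ell+1}\bar\sigma(\eta')<\eta_{\ell+1}$.

A last application of Lemma 4.2 bounds $[f-f(0)]_\theta$, and $|f(0)|\le1$. $\square$

### A.3. Missing Proofs in Section 5

*Proof of Theorem 5.1.* The sets $A$ are deterministic and their assignments are independent. By Lemma 2.1, $z$ has mean zero and $\mu^\top z$ has variance proxy $\mu^\top D\mu$. Here $D$ is block diagonal with blocks $(\phi I+(1-\phi)K_{AA})^{-1}$. In particular, $\operatorname{Cov}(z)\preceq D\preceq I/\phi$. By the triangle inequality, it suffices to show $g^\top Dg\le Cn^{1-\beta}$ for $g_i=h_if(x_i)$.

Consider a round with $|U|=m$, and put $\theta=\beta/\gamma$. Operator concavity of $t^\gamma$ gives $(K_0^\gamma)_{UU}\preceq((K_0)_{UU})^\gamma$. By (2) and (3), it follows that $h_Uh_U^\top\preceq n^{1-\gamma}m^\gamma Q$. Proposition 4.3 then gives
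$$g_U^\top Q^{-\theta}g_U\le[f]_\theta^2\,h_U^\top Q^{-\theta}h_U\le[f]_\theta^2\|Q\|^{1-\theta}h_U^\top Q^{-1}h_U\le Cn^{1-\gamma}m^\gamma .$$

For any $H\succ0$ we have $g_A^\top H_{AA}^{-1}g_A\le g_U^\top H^{-1}g_U$. Also $\phi+(1-\phi)t\ge\phi^{1-\beta}(1-\phi)^\beta t^\beta$ for $t\ge0$. So the round contributes at most
$$C\,g_U^\top K^{-\beta}g_U=C\Big(\frac{2\operatorname{tr}Q^p}m\Big)^\beta g_U^\top Q^{-\theta}g_U\le Cn^{1-\gamma}m^{\gamma-\beta}.$$
Since $m$ at least halves in each round, the total is at most $Cn^{1-\beta}$. $\square$

### A.4. Missing Proofs in Section 6

Call a continuous $g:[-1,1]\to\mathbb R$ *available* if, for every unit vector $a$, the function $g(\langle a,\cdot\rangle)$ is a pointwise limit of members of $\mathcal F$. Adding such limits to $\mathcal F$ changes no worst-case variance.

**Lemma A.1.** *For standard $\sigma$ there is an available function*
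$$g(t)=a_0t+\int_{[\rho,\infty)}\frac{t^q}{s^2+t^2}\,\nu(ds),\tag{5}$$
*where $q\in\{1,2\}$, $\nu\ge0$, $\int s^{-2}d\nu<\infty$, and $\rho\in\operatorname{supp}\nu$. It is holomorphic in $|\mathrm{Im}\,t|<\rho$, and $|g(iy)|\to\infty$ as $y\uparrow\rho$.*

*Proof.* For tanh and logistic, put $\sigma_0=\sigma-\sigma(0)$ and $g(t)=\sigma_0(R_L\cdots\sigma_0(R_1t))$. The biases supply the centering. Then $g(t)=-iT(it)$, where $T(y)=\bar\sigma(R_L\cdots\bar\sigma(R_1y))$ is a composition of scaled tangents.

The function $T$ is odd, maps the upper half-plane into itself, and is real-analytic on $(-\rho,\rho)$. In (1) the last layer reaches $w$ first, so $T$ has a simple pole at $\rho$. Its Nevanlinna representation is therefore $T(y)=a_0y+\int y(s^2-y^2)^{-1}d\nu$, with an atom at $\rho$. This is (5) with $q=1$.

For softplus, choose a layer $\ell$ with $R_1\cdots R_\ell=\pi/\rho$. In a network of width one, send the offsets of all other layers to $+\infty$, which makes them linear. The limit is a positive multiple of
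$$\sigma(\pi t/\rho)-\log2=\frac{\pi t}{2\rho}+\sum_{k\text{ odd}}\log\Big(1+\frac{t^2}{k^2\rho^2}\Big)=\frac{\pi t}{2\rho}+\sum_{k\text{ odd}}\int_{k\rho}^\infty\frac{t^2}{s^2+t^2}\,\frac{2\,ds}s,$$
where $k$ ranges over positive odd integers. This is (5) with $q=2$. $\square$

**Spherical harmonics.** For $d\ge4$, let $\pi_d\propto(1-t^2)^{(d-3)/2}$ be the density of one coordinate of a uniform point of $S^{d-1}$. Its orthonormal polynomials satisfy
$$tP_j=r_{j+1}P_{j+1}+r_jP_{j-1},\qquad r_j^2=\frac{j(j+d-3)}{(2j+d-2)(2j+d-4)}\quad(j\ge1).$$
The coefficients $r_j$ are nondecreasing. The harmonics of degree $j$ have dimension $N_j=\binom{j+d-2}{d-2}+\binom{j+d-3}{d-2}$.

The addition theorem provides unit vectors $Y_j(x)\in\mathbb R^{N_j}$ with
$$P_j(\langle a,x\rangle)=\sqrt{N_j}\,\langle Y_j(a),Y_j(x)\rangle.$$
For uniform $a$ we have $\mathbb E\,Y_j(a)Y_j(a)^\top=I/N_j$, and different degrees are orthogonal. Write $g_{kj}=\int gP_kP_j\,\pi_d$.

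**Lemma A.2.** *Let $g$ be available, $k<j$, and $1\le n\le N_j/8$. Then*
$$V_n\ge\frac n4g_{0j}^2,\qquad V_n(\gamma)\ge\frac n4N_k^{-\gamma}\Big(\frac n{CN_j\log N_j}\Big)^{1-\gamma}g_{kj}^2 .$$

*Proof.* For a set of points, let $\Gamma_j$ be the Gram matrix of their vectors $Y_j(x_i)$. Draw $M=\lceil CN_j\log N_j\rceil$ uniform points. The matrix Chernoff bound (Tropp, 2012) gives
$$\Pr(\|\Gamma_j\|>2M/N_j)\le N_j(e/4)^{M/N_j},$$
and similarly for $k$. So some outcome has $\|\Gamma_j\|\le2M/N_j$ and $\|\Gamma_k\|\le2M/N_k$.

By restricted invertibility (Spielman and Srivastava, 2012), any $M$ unit vectors with Gram matrix $\Gamma$ include $\lfloor M/(4\|\Gamma\|)\rfloor$ whose Gram matrix is at least $I/4$. We can thus keep $n$ points with $\Gamma_j\succeq I/4$ and $\|\Gamma_k\|\le2M/N_k$. For every $z\in\{\pm1\}^n$, retaining only degree $j$ gives
$$\mathbb E_a\Big(\sum_iz_i\,(gP_k)(\langle a,x_i\rangle)\Big)^2\ge g_{kj}^2\,z^\top\Gamma_jz\ge\frac n4g_{kj}^2 .$$

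Taking $k=0$ proves the first claim. For the second, let $K_0=\Gamma_k$ and $h_i=cP_k(\langle a,x_i\rangle)$. Then
$$hh^\top\preceq c^2N_k\Gamma_k\preceq c^2N_k^\gamma(2M)^{1-\gamma}K_0^\gamma .$$
So (2) holds with $c^2=N_k^{-\gamma}(n/(2M))^{1-\gamma}$. $\square$

**Lemma A.3.** *Let $g$ be as in (5). Let $d\to\infty$ with $k/d\to u_0\ge0$, $j/d\to u_1>u_0$, and $j-k\equiv q\pmod 2$. Then*
$$\liminf\frac1d\log|g_{kj}|\ge-\int_{u_0}^{u_1}\operatorname{arsinh}(\rho\cosh v(u))\,du .$$

*Proof.* For $s>0$ put $G_m(s)=\int P_kP_m(t-is)^{-1}\pi_d$. This sequence is square-summable, and for $m>k$ it satisfies
$$r_{m+1}G_{m+1}+r_mG_{m-1}=isG_m.$$
Let $J_m$ be the Jacobi matrix of the $P_j$ restricted to indices at least $m$. Let $H_m$ be the first diagonal entry of $(J_m-is)^{-1}$. Solving the recurrence on those indices gives
$$G_m=-r_mH_mG_{m-1}\qquad(m>k).$$
Since $\|J_m\|\le1$, both $H_m$ and $G_k$ have imaginary part at least $s/(1+s^2)$. In particular, $G_j(s)$ never vanishes.

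Put $r(u)=1/(2\cosh v(u))=\sqrt{u(1+u)}/(1+2u)$. Uniformly in $m\ge1$, we have $r_m=(1+O(1/d))\,r(m/d)$, and $r(\cdot)$ is uniformly continuous. Approximate $(t-is)^{-1}$ on $[-1,1]$ by polynomials of fixed degree. This shows that $H_m$ is within $o(1)$ of its value $H$ for the Jacobi matrix with constant coefficient $r=r(m/d)$. The error is uniform in $m$ and locally uniform in $s$.

The value $H$ solves $H=1/(-is-r^2H)$ with $\mathrm{Im}\,H>0$. Hence $r|H|=e^{-\operatorname{arsinh}(s/(2r))}$. Multiplying over $k<m\le j$ gives
$$\frac1d\log|G_j(s)|\to-\int_{u_0}^{u_1}\operatorname{arsinh}(s\cosh v(u))\,du .$$

It remains to rule out cancellation in (5). We have
$$\frac t{s^2+t^2}=\mathrm{Re}\frac1{t-is},\qquad\frac{t^2}{s^2+t^2}=1-s\,\mathrm{Im}\frac1{t-is}.$$
Affine terms do not contribute to $g_{kj}$ when $j-k\ge2$. By parity, $G_j(s)$ is real if $q=1$ and imaginary if $q=2$. It is continuous and nonzero, so its phase is constant. Therefore
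$$|g_{kj}|=\int s^{q-1}|G_j(s)|\,\nu(ds).$$
Restrict the integral to $[\rho,\rho+\varepsilon]$ and let $\varepsilon\to0$. $\square$

*Proof of Theorems 6.1 and 6.2.* Fix $0\le u_0<u_1$. Let $k=\lfloor u_0d\rfloor$ and $j=u_1d+O(1)$, with the parity required in Lemma A.3. Stirling's formula gives $\log N_j=2d\int_0^{u_1}v+o(d)$, and similarly for $N_k$.

Given $n$, take the least $d$ with $N_j\ge8n$. Then $N_j=n^{1+o(1)}$. Lemmas A.2 and A.3 give $V_n(\gamma)\ge n^{1-b-o(1)}$, where
$$b=\frac{\gamma\int_0^{u_0}v+\int_{u_0}^{u_1}\operatorname{arsinh}(\rho\cosh v)}{\int_0^{u_1}v}.$$
When $u_0=0$, the same bound holds for $V_n$.

If $\kappa(\gamma)>\rho$, choose $[u_0,u_1]$ on which $\rho\cosh v<\sinh\gamma v$. Then $b<\gamma$. Together with Corollary 5.2 and $V_n(\gamma)\ge n^{1-\gamma}$, this proves Theorem 6.1.

Taking $u_0=0$ gives $V_n\ge n^{1-\overline\beta-o(1)}$. For $\rho<1$ and large $v$ we have $\rho\cosh v<\sinh v$, so a small $u_1$ shows $\overline\beta<1$. The case $\rho\ge1$ follows from Corollary 5.2.

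For item 1, use $\operatorname{arsinh}t\le t$ and
$$\int_0^u\cosh v=\sqrt{u(1+u)},\qquad 2\int_0^uv=(1+u)\log(1+u)-u\log u .$$
At $u_1=1/3$ these give $\overline\beta\le4\rho/\log(256/27)<1.78\rho$. Also $\kappa(\gamma)/\gamma\to\max_v v/\cosh v=0.6627\ldots$ as $\gamma\to0$.

For item 2, let $\varepsilon=1-\rho$ and $D(v)=v-\operatorname{arsinh}(\rho\cosh v)$. The bounds $\log2t\le\operatorname{arsinh}t\le\log2t+1/(4t^2)$ give, for $\rho>1/2$,
$$\log(1/\rho)-Ce^{-2v}\le D(v)\le\log(1/\rho)-\log(1+e^{-2v}).$$
Thus $D(v)>0$ forces $v>\frac12\log(\rho/\varepsilon)$, and
$$1-\underline\beta=\sup_v\frac{D(v)}v\le(2+o(1))\frac{\varepsilon}{\log(1/\varepsilon)}.$$
Taking $u_1=\varepsilon/\log(1/\varepsilon)$ and using $e^{-2v(u)}\le u$ gives $1-\overline\beta\ge(2-o(1))\varepsilon/\log(1/\varepsilon)$. Since $\underline\beta\le\overline\beta$, both asymptotics follow. $\square$

*Proof of Theorem 6.3.* We may assume $0<\beta<1$. Take $d=1$, the function $g$ of Lemma A.1, and $s\in(\rho,1)$. Let $Z$ consist of $m-1$ Chebyshev nodes of $[-s,s]$ and the point $1$, so that $\xi=1$. Every function $F$ in the kernel's Hilbert space $\mathcal H$ is a power series bounded by $\|F\|_{\mathcal H}$ on the unit disc.

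With $\lambda=\phi/(1-\phi)$ and real $N>0$, define
$$\ell(N)=\min_{F\in\mathcal H}\ N\sum_{t\in Z}(g-F)(t)^2+\lambda\|F\|_{\mathcal H}^2 .$$
Let $e(N)$ be the sum of squared residuals over $Z$ at the minimizer. Diagonalizing the kernel matrix on $Z$ shows that $e$ is nonincreasing, $e\le Cm$, and $\ell(N)=\int_0^Ne$.

*Step 1: the variance controls the residual.* Let $N\ge16m/\phi$ be an integer and $T=\lfloor\phi N/(8m)\rfloor$. As covariates take $N$ copies of each node, followed by $T$ more copies of a node $t_*$ whose residual $e_*$ is largest in absolute value. Then $e_*^2\ge e(N)/m$.

Each GSW direction $u$ minimizes $u^\top(\phi I+(1-\phi)K)u$ among vectors supported on the active units with pivot entry one. Hence $\phi\|u\|^2\le1$. By uniqueness, active non-pivot copies of a node receive equal entries. While the first $mN$ units are active non-pivots, each non-pivot entry is therefore at most $(\phi N)^{-1/2}\le1/4$ in absolute value.

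Stop after $T$ steps, or earlier if an active coordinate leaves $[-\frac12,\frac12]$. Until then, each step has length at most $3/2$ and freezes only its pivot. The step size has conditional mean zero and conditional second moment in $[\frac34,1]$. Active copies of a node have equal coordinates, so there are only $m$ martingales to follow. By Doob's inequality, early stopping has probability at most $4mT/(\phi N)\le1/2$.

During these steps, $\sum_iu_ig(x_i)$ is the residual at $t_*$ of the ridge regression on the other active units. Suppose these include $j\le T$ extra copies of $t_*$. By the Sherman–Morrison formula the residual is $e_*/(1+j\chi)$, where $\chi\le1/N$ is the leverage of one of the original copies. Its absolute value is thus at least $|e_*|/2$.

Orthogonality of martingale increments now gives
$$\mathbb E\Big(\sum_iz_ig(x_i)\Big)^2\ge\frac3{32}\,\frac{T\,e(N)}m .$$
Since $n\le2mN$, the hypothesis yields $e(N)\le Cm^3N^{-\beta}$. Monotonicity and $e\le Cm$ extend this to all real $N>0$. Hence $\ell(N)\le Cm^3N^{1-\beta}$.

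*Step 2: analytic continuation.* Take $N=2^k$ and $m=k^2$, and call the minimizer $F_k$. Then
$$|F_k|\le Ck^32^{k(1-\beta)/2}\ \text{ on the unit disc},\qquad|g-F_k|\le Ck^32^{-k\beta/2}\ \text{ on }Z.$$
The function $g-F_k$ is holomorphic and $O(2^k)$ in a fixed neighborhood of $[-s,s]$. Its Chebyshev interpolation error is therefore $O(2^ke^{-ck^2})$, and the Lebesgue constant is $O(\log m)$. So $|g-F_k|\le Ck^42^{-k\beta/2}$ on $[-s,s]$.

In each half of the disc $|\zeta|<s$, the harmonic measure of the arc is $\omega(\zeta)=\frac2\pi\big|\arg\frac{s+\zeta}{s-\zeta}\big|$. The two-constants theorem gives
$$|F_{k+1}(\zeta)-F_k(\zeta)|\le Ck^42^{k(\omega(\zeta)-\beta)/2}.$$
Thus $g$ extends holomorphically to the lens $\{\omega<\beta\}$. By Lemma A.1 this lens cannot contain $i\rho$. Hence $\beta\le\omega(i\rho)=\frac4\pi\arctan(\rho/s)$. Let $s\uparrow1$.

*Step 3: strictness.* For $v>0$, the function $\zeta\mapsto\sinh(\zeta v)/\cosh v$ maps the strip $|\mathrm{Re}\,\zeta|<1$ into the unit disc. It vanishes at zero and is not injective. The map $\tan(\pi\zeta/4)$ sends this strip conformally onto the disc. So the Schwarz lemma gives $\sinh(\gamma v)/\cosh v<\tan(\pi\gamma/4)$ for $0<\gamma<1$.

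The supremum defining $\kappa(\gamma)$ is attained, so $\kappa(\gamma)<\tan(\pi\gamma/4)$. Take $\gamma=\underline\beta(\rho)$. $\square$

*Proof of Theorem 6.4.* Sufficiency is Corollary 5.2. For necessity, suppose $V_n\le Cn^{1-\beta}$, and let $g(t)=\sigma(b+R_1t)-\sigma(b)$. This function is available and is bounded uniformly in $b$.

For large $d$ and $j>d$, Lemma A.2 with $n=\lfloor N_j/8\rfloor$ gives
$$g_{0j}^2\le CN_j^{-\beta}\le C(1+j/d)^{-\beta(d-2)}.$$
Let $F_d$ be the projection of $g$ onto polynomials of degree at most $d$ in $L^2(\pi_d)$. Summing over $j>d$ gives $\|g-F_d\|_{L^2(\pi_d)}\le Ce^{-cd}$ for some $c>0$. Since $\pi_d\le2\pi_{d-1}$, we also have $\|F_d-F_{d-1}\|_{L^2(\pi_d)}\le Ce^{-cd}$.

The $r_m$ are nondecreasing, and $1/r_m\le C\sqrt{d/m}$ for $m\le d$. So for $j\le d$ the recurrence gives
$$|P_j(\zeta)|\le\prod_{m\le d}\big(1+|\zeta|/r_m\big)\le e^{C|\zeta|d}.$$
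Therefore $|F_d(\zeta)-F_{d-1}(\zeta)|\le C\sqrt d\,e^{(C|\zeta|-c)d}$. It follows that $F_d$ converges uniformly on a disc $|\zeta|\le t_0$. Both $t_0$ and the bound on the limit are independent of $b$.

On $[-t_0,t_0]$ we have $\pi_d\ge C^{-1}(1-t_0^2)^{d/2}$. After shrinking $t_0$, the limit thus equals $g$ there. So $\sigma-\sigma(b)$ extends to a disc of fixed radius around every real $b$, with a uniform bound. These extensions agree on overlaps, and Cauchy's estimate bounds $\sigma'$ on a strip. $\square$
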